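# Worst-Case Analysis of Biased Stochastic Approximation with Diagonal Adaptive Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** General guarantees for Stochastic Gradient Descent (SGD) with biased gradients and adaptive steps deteriorate with the condition number of the adaptive matrices. We show that this loss is unavoidable for full matrices, but not for diagonal ones. On a strongly convex objective in dimension $d$ with condition number $\kappa$, gradient errors of size $\varepsilon$ cost at most order $(5\kappa)^{d-1}\varepsilon^2$, however unequal the coordinate step sizes are. The exponent cannot be lowered below $d-2$. We deduce the exact worst-case rates, logarithms included, for both diagonal and full matrices. Without strong convexity, the worst-case cost lies between $\varepsilon^{2^{2-d}}$ and $\varepsilon^{2^{1-d}}$. The diagonal upper bounds come from one Lyapunov function that works for all diagonal matrices at once.

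## 1 Introduction

Adaptive variants of SGD look for $\theta^*\in\operatorname{argmin}_{\theta\in\mathbb R^d}V(\theta)$ through the recursion
$$\theta_{n+1}=\theta_n-\gamma_{n+1}A_nH_{n+1},\tag{1}$$
where $A_n$ is an adaptive matrix and $H_{n+1}$ is a possibly biased estimator of $\nabla V(\theta_n)$. Surendran, Fermanian, Godichon-Baggioni and Le Corff [1] analyze (1) without fixing the rule that produces $A_n$. Take $\gamma_n\propto n^{-\gamma}$, and let the eigenvalues of $A_n$ range between orders $n^{-\lambda}$ and $n^{\beta}$. Under the Polyak–Łojasiewicz (PL) condition, their Theorem 4.1 bounds the risk by $O(n^{-\gamma+2\beta+\lambda}+r_n)$, where $r_n$ accounts for the bias.

In practice $A_n$ is usually diagonal, for reasons of cost. We ask whether this structure also protects against bias and noise. No such protection is visible in a single step, since a diagonal matrix can turn a descent direction into an ascent direction. It appears along whole trajectories.

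Our contributions are the following.

- For strongly convex objectives, we bound the effect of bias uniformly over all diagonal steps. The bound is sharp up to one power of $\kappa$.
- We determine the worst-case rate of (1). The rate of [1] is exact for full matrices. For diagonal matrices and noise with enough moments, it improves by a factor $n^{\beta+\lambda}$, up to a necessary logarithm.
- For convex objectives, we determine within a factor 2 the Hölder exponent of the error as a function of the bias. It is exponentially small in $d$.

**Organization of the paper.** Section 2 reviews earlier work and Section 3 gives the assumptions. The main results are in Section 4 and two applications are in Section 5. The appendix contains all proofs.

## 2 Setting and Related Works

**Biased Stochastic Approximation.** With scalar steps, a bias of size $\varepsilon$ costs $O(\varepsilon^2/\mu)$ under the PL condition with constant $\mu$ [3]. Related input-to-state stability results appear in [4, 5]. The term $n^{-\gamma+2\beta+\lambda}$ already occurs for unbiased gradients in [2, Theorem 3.1]. That work recovers the rate $n^{-\gamma}$ under additional probabilistic control of the eigenvalues of $A_n$, which we do not assume.

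**Products of projections.** When $V$ is quadratic, updating one coordinate is a relaxed projection onto a hyperplane, in the metric of the Hessian. Aharoni, Duchet and Wajnryb [6] and Meshulam [7] proved that arbitrary products of projections onto finitely many affine subspaces have bounded orbits. See [8, 9] for recent extensions and [10] for the length of trajectories. This is the closest earlier work, and qualitative boundedness in the quadratic case should be credited to it. To our knowledge, neither the nonlinear results below nor the nearly matching exponents were known.

**Asynchronous Stochastic Approximation.** Tsitsiklis [11] allows unrelated coordinate step sizes under maximum-norm contraction or monotonicity. Analyses based on a limiting differential equation typically require the coordinates to be updated comparably often [12, 13, 14]. We borrow from [11] the coordinatewise averaging of the noise and its rescaling by a running maximum.

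## 3 Adaptive Stochastic Approximation

### 3.1 Framework

Write $\bar V=V-V(\theta^*)$ and $D_n=\gamma_{n+1}A_n$. Our deterministic results concern
$$\theta_{n+1}=\theta_n-D_n\big(\nabla V(\theta_n)+e_n\big),\qquad 0\le D_{n,j}\le 1/L,\qquad \|e_n\|_\infty\le\varepsilon,\tag{2}$$
where $D_n=\operatorname{diag}(D_{n,1},\dots,D_{n,d})$, $\varepsilon>0$, and $L$ is the smoothness constant of $V$. Nothing else is required of $D_n$ and $e_n$. In particular, $D_n$ may depend on the current gradient estimate.

In the stochastic results, given a filtration $(\mathcal F_n)$ to which the iterates are adapted, we write
$$H_{n+1}=\nabla V(\theta_n)+B_n+\xi_{n+1}.$$
The bias $B_n$ is $\mathcal F_n$-measurable and $(\xi_n)$ is a martingale difference sequence.

### 3.2 Assumptions

**H1** $V$ is $\mu$-strongly convex and $L$-smooth. We set $\kappa=L/\mu$.

**H2** For some $p\in[2,\infty)$ and $\sigma>0$, $\mathbb E[\|\xi_{n+1}\|^p\mid\mathcal F_n]\le\sigma^p$. Moreover, $\|B_n\|\le b_{n+1}$.

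**H3** $A_n$ is symmetric and $\mathcal F_n$-measurable, with eigenvalues in $[\lambda_{n+1},\beta_{n+1}]$.

For any vectors $g$ and $B$, we have $2\langle g,A_n(g+B)\rangle\ge\langle g,A_ng\rangle-\langle B,A_nB\rangle$. Hence the bias condition of [1] holds with $\lambda_n/2$ in place of $\lambda_n$ and with $r_n=\beta_nb_n^2/\lambda_n$.

In Section 4.3, H1 is replaced by the following.

**H4** $V$ is convex and $L$-smooth, has a minimizer, and $\{\bar V\le1\}$ has diameter at most $R$.

## 4 Convergence Results

### 4.1 Effect of the bias under strong convexity

**Theorem 4.1.** *Assume H1 and set $\Gamma=50(5\kappa)^{d-1}/\mu$. Every trajectory of (2) satisfies*
$$\bar V(\theta_n)\le\exp\Big(-\frac\mu4\sum_{k<n}\min_jD_{k,j}\Big)\bar V(\theta_0)+\Gamma\varepsilon^2 .\tag{3}$$
*If $\sum_nD_{n,j}=\infty$ for every $j$, then $\bar V(\theta_n)\le\Gamma\varepsilon^2$ for all large $n$.*

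The constant $\Gamma$ does not depend on the ratios between step sizes. For full matrices no such constant exists, even when $V=\|\theta\|^2/2$ on $\mathbb R^2$ (see construction (e) in Appendix A.3). The next result shows that $\Gamma$ is close to the best possible.

**Theorem 4.2.** *Let $m,T\ge1$ be integers, $d=T(m+2)$ and $\kappa\ge11m$. There are a quadratic $V$ satisfying H1 with $\mu=1$ and $L=\kappa$, and a trajectory of (2) started at $\theta^*$, such that for some $n$,*
$$\bar V(\theta_n)\ge\frac{\varepsilon^2}{6}\Big(\frac{\kappa}{6336\,m}\Big)^{Tm}.$$

With $T=1$, the lower bound is of order $\kappa^{d-2}\varepsilon^2$ in each dimension $d\ge3$. With $m=1$, it is exponential in $d$ for a fixed large $\kappa$.

### 4.2 Exact convergence rates

Let $\gamma_n=C_\gamma n^{-\gamma}$, $\beta_n=C_\beta n^\beta$, $\lambda_n=C_\lambda n^{-\lambda}$ and $b_n=C_\alpha n^{-\alpha}$, with positive constants such that $C_\lambda\le C_\beta$ and $C_\gamma C_\beta\le1/L$. Fix $d,\mu,L,p,\sigma$.

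Let $\mathcal R_n^{\rm full}$ be the supremum of $\mathbb E[\bar V(\theta_n)]$ over all instances of (1) that satisfy H1–H3 and $\|\theta_0-\theta^*\|\le1$. Let $\mathcal R_n^{\rm diag}$ be the same supremum restricted to diagonal matrices.

**Theorem 4.3.** *Let $d\ge2$ and $\alpha,\beta,\lambda\ge0$, and assume that $0<\gamma-\beta<\gamma+\lambda<1$. As $n\to\infty$,*
$$\mathcal R_n^{\rm full}\asymp n^{-\gamma+2\beta+\lambda}+n^{\beta+\lambda-2\alpha},$$
$$\mathcal R_n^{\rm diag}\asymp n^{-\gamma+\beta}\log n+n^{-2(\gamma-\beta)+2(\gamma+\lambda)/p}+n^{-2\alpha}.$$

For diagonal matrices, the bias term has the same order as for plain SGD. The middle term equals the noise term of [1] when $p=2$, and is negligible once $p\ge2(\gamma+\lambda)/(\gamma-\beta)$.

For example, take $\gamma=1/2$, $\beta=\lambda=1/5$, $\alpha=1/4$ and $p=5$. Then $\mathcal R^{\rm full}_n\asymp n^{1/10}$ diverges, while $\mathcal R^{\rm diag}_n\asymp n^{-3/10}\log n$.

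Strong convexity cannot be weakened to the PL condition. Appendix A.3 also shows that, over convex PL quadratics, diagonal matrices incur the bias term $n^{\beta+\lambda-2\alpha}$.

### 4.3 Convergence without strong convexity

**Theorem 4.4.** *Let $d\ge2$.*

*(i) There are $C,\varepsilon_0>0$, depending only on $d,L,R$, with the following property. Under H4, if $\varepsilon\le\varepsilon_0$ and $\bar V(\theta_0)\le1/2$, every trajectory of (2) satisfies*
$$\bar V(\theta_n)\le\bar V(\theta_0)+C\varepsilon^{2^{1-d}}.$$
*If also $\sum_nD_{n,j}=\infty$ for every $j$, then $\bar V(\theta_n)\le C\varepsilon^{2^{1-d}}$ for all large $n$.*

*(ii) There are $L,R,c>0$, depending only on $d$, with the following property. For every small $\varepsilon$, some $V$ satisfying H4 has a trajectory of (2) that starts at a minimizer and reaches $\bar V(\theta_n)\ge c\,\varepsilon^{2^{2-d}}$.*

Thus each additional coordinate costs one more square root of the bias.

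## 5 Applications

### 5.1 Adagrad and RMSProp with vanishing regularization

Let $A_n=(\beta_{n+1}^{-2}I+\Sigma_n)^{-1/2}$, where $\Sigma_n=\sum_{k\le n}\rho_{n,k}\operatorname{Diag}(H_kH_k^\top)$ and the deterministic weights $\rho_{n,k}\ge0$ sum to at most 1. This covers Adagrad and RMSProp with second moments computed from past gradients.

**Corollary 5.1.** *Assume H1 and H2, with uniformly bounded noise and deterministic $\theta_0$. Take the sequences of Section 4.2 with $0<\beta<\gamma=1/2$. Then*
$$\mathbb E[\bar V(\theta_n)]=O\big(n^{\beta-1/2}\log n+n^{-2\alpha}\big).$$

The full-matrix bound would tend to zero only for $\beta<\min(1/4,2\alpha)$.

### 5.2 Coordinate Sampling

Coordinate Sampling is discussed in [1] under a lower bound on the sampling probabilities. For almost sure convergence under H1, it is enough to control the step sizes of each coordinate separately.

**Theorem 5.2.** *Assume H1 and $\mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le\sigma^2(1+\|\theta_n\|^2)$. Let $D_n$ be diagonal, nonnegative and $\mathcal F_n$-measurable. Suppose that, almost surely, $b=\limsup_n\|B_n\|_\infty$ is finite, and that $\sum_nD_{n,j}=\infty$ and $\sum_nD_{n,j}^2<\infty$ for every $j$. Then, almost surely,*
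$$\limsup_n\bar V(\theta_n)\le\Gamma b^2.$$

In particular, $\theta_n\to\theta^*$ whenever the bias vanishes, however slowly.

## 6 Discussion

Diagonal steps make the effect of bias independent of the conditioning of $A_n$, at a price that is necessarily exponential in the dimension. The constant in our upper bound on $\mathcal R^{\rm diag}_n$ contains $\Gamma$, so the full-matrix bound can be smaller for large $d$ and moderate $n$.

The lower bounds use adversarial matrices, and in Theorem 4.3 the instance depends on the horizon. We do not claim that Adagrad generates these matrices. The stochastic results require predictable matrices, and momentum is not covered. The gap between $d-2$ and $d-1$ remains open, both in Section 4.1 and in Theorem 4.4.

## A Convergence Proofs

Throughout, $V(\theta^*)=0$. For a symmetric matrix $0\preceq D\preceq I/L$ and $g=\nabla V(x)$, smoothness gives
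$$V(x-D(g+e))\le V(x)-\tfrac12\langle g,Dg\rangle+\tfrac12\langle e,De\rangle.\tag{4}$$

### A.1 Proof of Theorem 4.1

For $S\subset[d]=\{1,\dots,d\}$, let $\mathbb R^S$ be the space of vectors supported on $S$, and let $V_S(x)$ be the minimum of $V$ over $x+\mathbb R^S$. We first establish a one-step alternative.

**Lemma A.1.** *Assume H1 or H4, and let $x^+=x-D(g+e)$ be a step of (2), with $g=\nabla V(x)$. Let $z$ minimize $V$ on $x^++\mathbb R^S$, and set $q=\nabla V(z)$ and $Q=\langle q,Dq\rangle/4$. If $|q_j|\ge t\ge8\varepsilon$ for all $j\notin S$, then*
$$V_S(x)\ge V_S(x^+)+Q\qquad\text{or}\qquad V(x)\ge V_S(x^+)+Q+\frac{t^2}{8L}.$$

*Proof.* Set $m_j=q_j(g_j+e_j)-q_j^2/4$. Since $q$ vanishes on $S$, every $y\in x+\mathbb R^S$ satisfies
$$\langle q,y-z\rangle=\langle q,x-x^+\rangle=Q+\sum_jD_jm_j.$$
If all $m_j\ge0$, convexity gives the first alternative.

Otherwise, the standard lower bound for smooth convex functions gives
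$$V(x)-V(z)\ge\langle q,x-z\rangle+\frac{\|g-q\|^2}{2L}=Q+\sum_j\Big[D_jm_j+\frac{(g_j-q_j)^2}{2L}\Big].$$
Brackets with $m_j\ge0$ are nonnegative. If $m_j<0$, then $j\notin S$. Since $D_j\le1/L$, the bracket is then at least
$$\frac1L\Big(m_j+\frac{(g_j-q_j)^2}2\Big)=\frac1L\Big(\frac{g_j^2}2+\frac{q_j^2}4+q_je_j\Big)\ge\frac{t^2}{8L}.\qquad\square$$

**The Lyapunov function.** Keep this notation, take $j\notin S$, and let $z'$ minimize $V$ on $x^++\mathbb R^{S\cup\{j\}}$. Strong convexity gives $V(z')\ge V(z)+q_j(z'-z)_j+\frac\mu2\|z'-z\|^2$. Therefore
$$V_S(x^+)-V_{S\cup\{j\}}(x^+)\le\Psi(|q_j|),\qquad\text{where }\Psi(t)=\frac{t^2}{2\mu}.\tag{5}$$
Define $\bar\omega=8\varepsilon^2/L$, $c_0=0$, and
$$t_k=\sqrt{8L(c_k+\bar\omega)}\ge8\varepsilon,\qquad c_{k+1}=c_k+\bar\omega+\Psi(t_k).\tag{6}$$
Here $c_{k+1}=(1+4\kappa)(c_k+\bar\omega)$, so $c_d\le\frac54(5\kappa)^d\bar\omega=\Gamma\varepsilon^2$. Set
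$$U(x)=\max_{S\subset[d]}\{V_S(x)+c_{|S|}\}.$$
Then $\max(V,c_d)\le U\le V+c_d$.

To prove both claims together, fix $\chi\in\{0,1\}$ and put
$$\omega_n(S)=\chi\min\Big\{\bar\omega,\ 8\varepsilon^2\sum_{i<n}\sum_{j\notin S}D_{i,j}\Big\},\qquad U_n=\max_S\{V_S(\theta_n)+c_{|S|}+\omega_n(S)\}.$$
Let $S$ attain $U_{n+1}$, let $k=|S|$, and take $q,Q$ as in Lemma A.1 for the step from $\theta_n$ to $\theta_{n+1}$. We claim that
$$U_{n+1}\le U_n-(1-\chi)Q.\tag{7}$$

If $S=[d]$, then $Q=0$ and $U_{n+1}=c_d\le U_n$. Otherwise, for each $j\notin S$, maximality gives
$$V_S(\theta_{n+1})-V_{S\cup\{j\}}(\theta_{n+1})\ge c_{k+1}-c_k-\bar\omega=\Psi(t_k).$$
By (5), $|q_j|\ge t_k$, so Lemma A.1 applies.

In its first alternative, (7) follows because
$$\omega_{n+1}(S)-\omega_n(S)\le8\chi\varepsilon^2\sum_{j\notin S}D_{n,j}\le\chi Q.$$
In its second alternative,
$$U_n\ge V(\theta_n)\ge V_S(\theta_{n+1})+Q+c_k+\bar\omega\ge U_{n+1}+Q.$$

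**First claim.** Take $\chi=0$ and $\ell=\min_jD_{n,j}$. Strong convexity gives $\|q\|^2\ge2\mu V_S(\theta_{n+1})\ge2\mu(U_{n+1}-c_d)$. So (7) yields
$$(1+\mu\ell/2)(U_{n+1}-c_d)\le U_n-c_d.$$
Since $1+\mu\ell/2\ge e^{\mu\ell/4}$ and $U_0-c_d\le V(\theta_0)$, we obtain (3).

**Second claim.** Take $\chi=1$. For some $n$, $\omega_n(S)=\bar\omega$ for every $S\ne[d]$. At that time,
$$U(\theta_n)\le\max\{c_d,U_n-\bar\omega\}\le\max\{c_d,U(\theta_0)-\bar\omega\}.$$
Restarting this argument finitely many times brings $U$ down to $c_d$. It stays there by (7) with $\chi=0$. $\square$

### A.2 Proof of Theorem 4.2

Let $K=\sqrt{\kappa/(11m)}\ge1$. Block $t\in[T]$ has coordinates $z_t,u_t,y_{t,1},\dots,y_{t,m}$. With $z_0=0$, set
$$V(x)=\frac12\|x\|^2+\frac12\sum_{t=1}^T\Big[\Big(z_{t-1}+z_t+Ku_t+K\sum_iy_{t,i}\Big)^2+(z_t-u_t)^2\Big].$$
By Cauchy–Schwarz, its Hessian $M$ satisfies $I\preceq M\preceq(7+2(m+1)K^2)I\preceq\kappa I$.

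Say that $y$ is *reachable* from $x$ using $S$ if it is a limit of endpoints of finite trajectories of (2) from $x$ in which $D_{n,j}=0$ for $j\notin S$. We use three facts.

- Reachability is transitive, since steps with fixed $D_n,e_n$ are continuous maps.
- The minimizer of $V$ on $x+\mathbb R^S$ is reachable from $x$ using $S$.
- If $w$ is reachable from $0$ using $S$ and $(Mx)_S=0$, then both $x\pm w$ are reachable from $x$ using $S$, by linearity.

List the $y$-coordinates block by block as $j_1,\dots,j_{Tm}$. If $j_r$ is in block $t$, let $S_r$ consist of $j_1,\dots,j_{r-1}$ and all $z_s,u_s$ with $1\le s\le t$. We show by induction that some $w$ reachable from $0$ using $S_r$ satisfies
$$G:=(Mw)_{j_r}\ge(K/24)^r\varepsilon .$$
For $r=1$, move $z_1$ to $\varepsilon/24$. This is possible because $M_{z_tz_t}\le4$ for all $t$.

Assume the claim for $r$. Write $j=j_r$ and $S=S_r$, and let $t$ be the block of $j$.

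*Climbing.* Let $P(a)$ be the point supported on $S\cup\{j\}$ whose gradient is $0$ on $S$ and $a$ at $j$. From $P(a)$, go to $P(a)-w$, where the $j$-th partial derivative is $a-G$. Take an error-free step of size $1/L$ in coordinate $j$, and then minimize over $S$. This leads to $P(a+h(G-a)/L)$, where
$$h=M_{jj}-M_{jS}M_{SS}^{-1}M_{Sj}\in[1,L].$$
Iterating from $P(0)=0$ shows that $P(G)$ is reachable.

*Passing to the next coordinate.* On the coordinates $(u_t,j)$, the Hessian is
$$\begin{pmatrix}K^2+2&K^2\\K^2&K^2+1\end{pmatrix}.$$
Starting from $P(G)$, minimization over these two coordinates moves them by $G\,(K^2,-K^2-2)/(3K^2+2)$. Since $M_{z_tu_t}=K-1$ and $M_{z_tj}=K$, we then have
$$|\partial_{z_t}V|=G\,\frac{K^2+2K}{3K^2+2}\ge\frac G3.$$
Next, minimization over $z_t$ moves it by at least $G/12$. As $M_{z_tj_{r+1}}=K$, we have $|\partial_{j_{r+1}}V|\ge KG/24$ either before or after this move. Changing sign if necessary completes the induction.

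For $r=Tm$, the minimization over $(u_t,j)$ lowers $V$ by $\frac{G^2}2\cdot\frac{K^2+2}{3K^2+2}>G^2/6$. Hence $V(P(G))>G^2/6$, and some finite trajectory also exceeds this value. Since $24^2\cdot11=6336$, the result follows. $\square$

### A.3 Proof of Theorem 4.3

We begin with a maximal inequality for averages with adaptive weights.

**Lemma A.2.** *Let $w_0=0$ and $w_{k+1}=(1-a_k)w_k+a_k\zeta_{k+1}$. Assume that $a_k\in[0,s]$ is $\mathcal F_k$-measurable, where $0<s\le1$, and that $(\zeta_k)$ are martingale differences with $\mathbb E[|\zeta_{k+1}|^p\mid\mathcal F_k]\le1$. For $N\ge2$,*
$$\mathbb E\max_{k\le N}w_k^2\le C_p\big(s\log N+s^{2-2/p}\log^2N+s^2N^{2/p}\big).$$

*Proof.* First let $p=2$, and set $M_k=\sum_{i<k}a_i\zeta_{i+1}$. By induction, $M_k-w_k$ is a convex combination of $M_0,\dots,M_k$. Doob's inequality then gives the bound $16s^2N$.

Now let $p>2$. Split $\zeta$ according to whether $|\zeta|\le s^{-1/p}$, and center both parts conditionally. This gives $\zeta=\zeta'+\zeta''$ and $w=w'+w''$ where, conditionally on the past,
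$$|\zeta'|\le2s^{-1/p},\qquad\mathbb E\zeta'^2\le1,\qquad\mathbb E\zeta''^2\le s^{1-2/p},\qquad\mathbb E|\zeta''|^p\le2^p.$$

For $|\tau|\le s^{1/p-1}/2$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E[e^{\tau w'_{k+1}}\mid\mathcal F_k]\le e^{(1-a_k)\tau w_k'+a_k\tau^2s}\le e^{\tau w_k'}+e^{\tau^2s}.$$
Thus, for positive $\tau$ in this range, $\mathbb Ee^{\tau\max_k|w_k'|}\le2N(N+1)e^{\tau^2s}$. Integrating the resulting tail bound gives
$$\mathbb E\max_kw_k'^2\le C(\tau^{-1}\log N+\tau s)^2.$$
The choice $\tau=\min\{\sqrt{\log N/s},\,s^{1/p-1}/2\}$ yields the first two terms.

For $w''$, Taylor's formula and then Young's inequality give
$$\mathbb E[|w''_{k+1}|^p\mid\mathcal F_k]\le(1-a_k)|w_k''|^p+Ca_ks^{2-2/p}|w_k''|^{p-2}+Cs^p\le|w_k''|^p+C's^p.$$
So $|w_k''|^p+C'(N-k)s^p$ is a nonnegative supermartingale, and $\mathbb P(\max_k|w''_k|\ge x)\le C'Ns^px^{-p}$. Since $p>2$, integration gives the last term. $\square$

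Write $u=\gamma-\beta$ and $v=\gamma+\lambda$. For $n/2\le k<n$, the eigenvalues of $D_k$ lie in an interval $[\ell,s]$ and $\|B_k\|\le b$, where
$$\ell\asymp n^{-v},\qquad s\asymp n^{-u},\qquad b\asymp n^{-\alpha}.\tag{8}$$

**Upper bound for full matrices.** This is the argument of [1]. Adding the centered noise to the computation behind (4) gives
$$\mathbb EV(\theta_{k+1})\le(1-\mu\ell)\,\mathbb EV(\theta_k)+sb^2/2+Ls^2\sigma^2/2.$$
The corresponding inequality at earlier times shows that $\mathbb EV(\theta_k)=O(n)$ for $k\le n$. Iterating from $\lceil n/2\rceil$ gives $\mathbb EV(\theta_n)=O((s^2+sb^2)/\ell)$, which is the stated order.

**Upper bound for diagonal matrices.** Given a starting time $m$, define
$$W_m=0,\qquad W_{k+1}=(I-LD_k)W_k+LD_k\xi_{k+1},\qquad y_k=\theta_k+W_k/L.\tag{9}$$
The noise cancels, leaving $y_{k+1}=y_k-D_k(\nabla V(\theta_k)+B_k+W_k)$. Thus $(y_k)$ is a trajectory of (2) with
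$$\|e_k\|_\infty\le\|B_k\|_\infty+2\|W_k\|.\tag{10}$$
Smoothness and $\|\nabla V\|^2\le 2LV$ also give $V(\theta_k)\le2V(y_k)+\|W_k\|^2/L$.

Take $N=\lceil8/(\mu\ell)\rceil$ and a window $[m,m+N]\subset[n/2,n]$. Applying (3) on each sample path gives
$$\mathbb EV(\theta_{m+N})\le\tfrac12\mathbb EV(\theta_m)+C\Big(b^2+\mathbb E\max_{m\le k\le m+N}\|W_k\|^2\Big).$$
Since $D_k$ is diagonal, Lemma A.2 applies to each coordinate of $W/\sigma$. Its middle term is dominated by its last one, because $Ns\asymp n^{v-u}$. Iterating over the order $n^{1-v}$ consecutive windows that end at $n$ gives
$$\mathbb EV(\theta_n)=O(b^2+s\log N+s^2N^{2/p}),$$
which is the stated order.

**Lower bounds.** Take $V=\mu\|\theta\|^2/2$ and $\theta_0=0$. Rescaling the steps and errors, we may assume $\mu=1$.

Now choose $\ell,s,b$ of the orders (8) so that all eigenvalues in $[\ell,s]$ and all biases of norm $b$ are *allowed* throughout $[n/2,n)$. Let $N=\lfloor1/(4\ell)\rfloor=o(n)$, so that $(1-2\ell)^N\ge1/2$. Noise and bias are zero unless specified below, and act only in the last $N$ steps. Constructions (a)–(c) use one coordinate.

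(a) Use step $\ell$ and constant bias $b$. Then $|\theta_n|=b(1-(1-\ell)^N)\gtrsim b$.

(b) Let the noise equal $\pm\sigma N^{1/p}$ with probability $1/(2N)$ each, and $0$ otherwise. Use step $s$ until the first nonzero value has occurred. Then turn the noise off and use step $\ell$. With probability at least $1/2$, $|\theta_n|\ge s\sigma N^{1/p}/2$.

(c) Use Gaussian noise with a fixed variance $\sigma_0^2$ allowed by H2. Use step $s$ until $|\theta_k|\ge c\sqrt{s\log n}$, then turn the noise off and use step $\ell$.

To see that this threshold is reached, divide the $N$ steps into order $n^{v-u}$ blocks of length $\lceil1/s\rceil$. Given the past at the start of a block, the unstopped process at its end is Gaussian with variance at least $\sigma_0^2s/4$. For small fixed $c$ and large $n$, it exceeds the threshold with conditional probability at least $n^{-(v-u)/2}$. So the threshold is reached with probability tending to 1, and $\mathbb E\theta_n^2\gtrsim s\log n$.

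These three constructions prove the diagonal lower bound. For full matrices, take $D_k=\ell I+(s-\ell)ww^\top$, with a unit vector $w$ that depends on $\theta_k$.

(d) Choose $w\perp\theta_k$ and noise $\pm\sigma w$. Then $\|\theta_{k+1}\|^2=(1-\ell)^2\|\theta_k\|^2+s^2\sigma^2$, so $\|\theta_n\|^2\gtrsim s^2/\ell$.

(e) Choose $w$ with $\langle w,\theta_k\rangle=\min(\|\theta_k\|,b/2)$, and bias $-bw$. While $\|\theta_k\|<b/2$, the norm increases by at least $sb/2$ per step. This lasts at most $\lceil1/s\rceil=o(N)$ steps. Afterwards, $Z_k=\|\theta_k\|^2-b^2/4\ge0$ satisfies
$$Z_{k+1}\ge(1-\ell)^2Z_k+sb^2/2.$$
Hence $\|\theta_n\|^2\gtrsim sb^2/\ell$. $\square$

**The PL case.** Let $\tau=\sqrt{\ell/s}$, $r=\theta^{(1)}-\tau\theta^{(2)}$ and $V=r^2/2$. This function is 2-smooth and satisfies the PL condition with constant 1. With $D_k=\operatorname{diag}(\ell,s)$ and bias $(0,b)$, we get $r_{k+1}=(1-2\ell)r_k+\tau sb$. After $N$ steps from the origin, $V\gtrsim sb^2/\ell\asymp n^{\beta+\lambda-2\alpha}$.

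### A.4 Proof of Theorem 4.4

**(i)** If $V(x^+)\le1$, the points $z,z'$ of Appendix A.1 are within distance $R$ of each other. Convexity then gives (5) with $\Psi(t)=Rt$.

Define the $c_k$ by (6) with this $\Psi$. For small $\varepsilon$, we have $c_1=O(\varepsilon)$ and $c_{k+1}=O(\sqrt{c_k})$ for $k\ge1$. Hence $c_d=O(\varepsilon^{2^{1-d}})$.

Choose $\varepsilon_0$ so that $c_d+d\varepsilon^2/(2L)\le1/2$. If $U(\theta_n)\le U(\theta_0)\le1/2+c_d$, then (4) gives $V(\theta_{n+1})\le1$, so (7) holds at this step. By induction it holds at every step, and $V(\theta_n)\le U(\theta_0)\le V(\theta_0)+c_d$. The proof of the second claim in Appendix A.1 applies unchanged.

**(ii)** Call a polygonal path with axis-parallel edges *$\eta$-admissible* for a smooth convex $f$ if the derivative of $f$ in the unit direction of travel is at most $\eta$ everywhere on it. By convexity, it suffices to check the end of each edge. If $\eta<\varepsilon$, recursion (2) can follow any finite $\eta$-admissible path, since a step can advance by any amount up to $(\varepsilon-\eta)/L$.

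We use the smoothed maximum [15]
$$\operatorname{smax}_\tau(h)=\max_\pi\Big\{\langle\pi,h\rangle+\frac\tau2(1-\|\pi\|^2)\Big\},$$
where $\pi$ ranges over probability vectors. It is convex, nondecreasing, at least $\max_ih_i$, and commutes with adding a common constant. Its gradient is the maximizing $\pi$ and is $1/\tau$-Lipschitz. If $h_i\ge h_j+\tau$ for all $j\ne i$, then $\pi$ is the $i$-th basis vector.

**Lemma A.3.** *Let $k\ge2$, let $\eta>0$ be small, and set $G=\eta^{2^{2-k}}$. There are a convex $f$ on $\mathbb R^k$ and $\nu\in\{0,1\}^k$, with $\nu_1=\nu_2=1$, such that:*

- *$f$ is $O(1)$-smooth, $\|\nabla f\|=O(G)$, and $f(x+t\nu)=f(x)+Gt$ for all $x,t$;*
- *some $O(\eta)$-admissible path starts at $0$, tends to infinity, and stays within $O(1)$ of $\mathbb R_+\nu$.*

*The implied constants depend only on $k$.*

*Proof.* For $k=2$, take $f(x)=\eta x_1$ and a staircase with unit edges. Assume the result for $k$. We join three copies of a long piece of the path into a slowly rising helix in dimension $k+1$.

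Let $K$ be a large constant, to be fixed below. Constants in $O(\cdot)$ do not depend on $K$, while those in $O_K(\cdot)$ may. We take $\eta$ small after fixing $K$.

*Step 1: a long piece.* Start at the last point $P$ of the path whose second coordinate is $0$. Stop at the first later point $P'$ whose first coordinate is $K$. Then $P=O(1)$ and $\Delta=P'-P=K\nu+O(1)$. Set
$$\varphi(a,c,w)=f\big(P+(\Delta_1a,\Delta_2c,w)\big)-f(P),\qquad w\in\mathbb R^{k-2}.$$
The piece becomes an $O_K(\eta)$-admissible path $\Pi$ for $\varphi$, from $0$ to a point $F=(1,1,w^*)$. It has diameter $O_K(1)$, and $a\le1$ and $c\ge0$ along it. Moreover,
$$\Lambda:=\varphi(F)=GK+O(G),\qquad\partial_c\varphi(0)\le O_K(\eta).\tag{11}$$
The second bound holds because the first edge of $\Pi$ increases $c$.

Call two points *close* if their first two coordinates differ by $O(1/K)$ and the others by $O(1)$. The values of $\varphi$ at close points differ by $O(G)$. Since the original path stays near $\mathbb R_+\nu$, points of $\Pi$ with $c\le1/K$ are close to $0$, and those with $a\ge1-1/K$ are close to $F$.

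*Step 2: the new function.* Put $G'=\sqrt G$ and $\delta=2\Lambda/(3G')$. Then $\delta>0$, and $\delta\to0$ as $\eta\to0$. Use coordinates $(x_0,x_1,x_2,w)$ on $\mathbb R^{k+1}$, with indices modulo 3. Let $(w_0,w_1,w_2)=(0,w^*,2w^*)$ and $(r_0,r_1,r_2)=(1,1,-2)$, so that $w_i+r_iw^*=w_{i+1}$. Define
$$Y_i=\Big(\frac{x_{i+1}-x_i+1}{1+\delta},\ \frac{x_i-x_{i-1}-2\delta}{1-3\delta},\ \frac{w-w_i}{r_i}\Big),$$
$$h_i=G'x_i+\varphi(Y_i),\qquad \tilde f=\operatorname{smax}_G(h_0,h_1,h_2).$$
The function $\tilde f$ is convex and $\|\nabla\tilde f\|=O_K(G')$. Its smoothness constant is $O_K(1+G'^2/G)=O_K(1)$. With $\tilde\nu=(1,1,1,0,\dots,0)$, we have $\tilde f(x+t\tilde\nu)=\tilde f(x)+G't$.

*Step 3: the new path.* In *phase $i$ at height $t$*, hold $x_i=t$ and let $Y_i$ run along $\Pi$. This moves $(x_{i+1},x_{i-1},w)$, one coordinate at a time,
$$\text{from }(t-1,\ t-2\delta,\ w_i)\quad\text{to}\quad(t+\delta,\ t+\delta-1,\ w_{i+1}).$$
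Then lower $x_i$ by $\delta$. The resulting point is exactly the start of phase $i+1$ at height $t+\delta$. Repeating from height $0$ gives a path that tends to infinity and stays within $O_K(1)$ of $\mathbb R_+\tilde\nu$.

*Step 4: admissibility.* We check that $h_i\ge h_{i\pm1}+G$ during phase $i$. Write $Y_i=(a,c,\cdot)$, and note that all three values $\varphi(Y_j)$ are $O_K(G)$.

- If $a<1-1/K$, then $x_i-x_{i+1}\ge1/(2K)$. So $h_i-h_{i+1}\ge G'/(2K)-O_K(G)$.
- If $a\ge1-1/K$, then $Y_i$ is close to $F$, $Y_{i+1}$ is close to $0$, and $x_{i+1}-x_i\le\delta$. So $h_i-h_{i+1}\ge\Lambda-G'\delta-O(G)=\Lambda/3-O(G)$.
- If $c>1/K$, then $x_i-x_{i-1}\ge1/(2K)$. So $h_i-h_{i-1}\ge G'/(2K)-O_K(G)$.
- If $c\le1/K$, then $Y_i$ is close to $0$, $Y_{i-1}$ is close to $F$, and $x_i-x_{i-1}\ge2\delta$. So $h_i-h_{i-1}\ge2G'\delta-\Lambda-O(G)=\Lambda/3-O(G)$.

By (11), we can fix $K$ so that the second and fourth bounds are at least $G$. The other two are at least $G$ for small $\eta$.

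Therefore $\nabla\tilde f=\nabla h_i$ during phase $i$. Since $x_i$ is fixed, the phase is $O_K(\eta)$-admissible. The connecting edge ends at the start of phase $i+1$, where the derivative in the direction of travel is $\partial_c\varphi(0)/(1-3\delta)\le O_K(\eta)$. Translating the starting point to the origin completes the induction. $\square$

Apply Lemma A.3 with $k=d$, and normalize $f(0)=0$. Stop the path when $f$ first reaches $2G$. Since $f(x)=Gx_1+O(G)$ along it, the stopped path lies in a ball $\mathcal B$ of radius $O(1)$. Set
$$V=\operatorname{smax}_G(f-G,0)+\tfrac12\operatorname{dist}(\cdot,\mathcal B)^2.$$
Then $V\ge0=V(0)$, and H4 holds with $L,R=O(1)$. On $\mathcal B$, $\nabla V$ equals $\nabla f$ times a scalar in $[0,1]$, so the path is still $O(\eta)$-admissible. It ends at a point where $V=G=\eta^{2^{2-d}}$. Taking $\eta$ to be a small constant multiple of $\varepsilon$ proves (ii). $\square$

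### A.5 Proof of Corollary 5.1

We have $D_n\preceq I/L$, and the total gradient error is bounded. By (3), the iterates are bounded, so $\|H_n\|\le M$ for a deterministic $M$. Thus H3 holds with $\lambda=0$ and $C_\lambda=(C_\beta^{-2}+M^2)^{-1/2}$. Apply the diagonal upper bound of Theorem 4.3, whose proof allows any fixed $\theta_0$, with $p\ge1/(1/2-\beta)$. $\square$

### A.6 Proof of Theorem 5.2

Let $G_n=1+\max_{k\le n}\|\theta_k\|$. Define $\widetilde W$ as in (9), starting at time $0$, with inputs $\xi_{k+1}/G_k$ and weights $a_{k,j}=\min(LD_{k,j},1)$. Then
$$\mathbb E[\widetilde W_{k+1,j}^2\mid\mathcal F_k]\le\widetilde W_{k,j}^2-a_{k,j}\widetilde W_{k,j}^2+\sigma^2a_{k,j}^2.$$
The last term is almost surely summable. By the Robbins–Siegmund theorem [16], $\widetilde W_{k,j}^2$ converges and $\sum_ka_{k,j}\widetilde W_{k,j}^2<\infty$ almost surely. Since $\sum_ka_{k,j}=\infty$, it follows that $\eta_m:=\sup_{k\ge m}\|\widetilde W_k\|_\infty\to0$.

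Fix such a sample path, and take $m$ large enough that $LD_k\preceq I$ for $k\ge m$. Define $W$ and $y$ by (9). Set $\Phi_{k,n}=\prod_{i=k}^{n-1}(I-LD_i)$ and $T_k=\widetilde W_n-\Phi_{k,n}\widetilde W_k$. Summation by parts gives
$$W_n=G_mT_m+\sum_{m<k<n}(G_k-G_{k-1})T_k,$$
and hence $\|W_n\|_\infty\le2\eta_mG_n$.

By (3), (10) and strong convexity, $G_n\le C_m+C\eta_mG_n$, where $C_m$ is finite and independent of $n$, and $C$ depends only on $d,\mu,L$. Choosing $m$ with $C\eta_m\le1/2$ shows that $G_\infty=\sup_nG_n$ is finite.

For every large $m$, the second claim of Theorem 4.1 now gives
$$\limsup_nV(y_n)\le\Gamma\Big(\sup_{k\ge m}\|B_k\|_\infty+4\sqrt d\,\eta_mG_\infty\Big)^2.$$
The iterates are bounded and $\|\theta_n-y_n\|_\infty\le2\eta_mG_\infty/L$. Letting $m\to\infty$ concludes the proof. $\square$
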